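# Inexact Variable Metric Method with Doubly Logarithmic Complexity for Convex Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many quadratic subproblems a variable metric method needs to minimize a convex polynomial $f$ of fixed degree over a closed convex set $C\subseteq\mathbb R^n$, where $C$ is compact or $f$ is strictly convex. Given a bound $g_0$ on the initial optimality gap, the proposed method reaches gap $\varepsilon$ after $O(n\log\log(g_0/\varepsilon))+n^{O(1)}$ subproblems, each solved only up to a prescribed Frank–Wolfe gap. The estimate is global and its constants depend on the degree alone. In particular, the Hessian may be singular at the solution. We also prove that no deterministic method that accesses $C$ through such subproblems has a better order of dependence on $\varepsilon$. Without constraints, the total cost is $n^{O(1)}\log\log(g_0/\varepsilon)$ operations on real numbers (arithmetic, comparisons, and roots to within a factor of two).

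**Keywords:** Convex polynomial; inexact variable metric method; singular solution; Newton's method; iteration complexity.

## 1 Introduction

Our subject is the problem

$$f_*:=\min_{x\in C}f(x),\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is a convex polynomial of degree at most $p$ and $C$ is a nonempty closed convex set. We assume that $C$ is compact or that $f$ is strictly convex. Examples include $\ell_p$ regression with even $p$ and the subproblems of tensor methods of odd order [17].

A variable metric method replaces (1) by a sequence of subproblems

$$\min_{y\in C}\ q(y):=\tfrac12\langle By,y\rangle+\langle b,y\rangle,\qquad B\succeq0.\tag{2}$$

Birgin, Martínez and Raydan [5] allowed them to be solved inexactly. Gonçalves, Gonçalves and Menezes [10] proposed measuring the error by the Frank–Wolfe gap, which one linear minimization over $C$ evaluates. They proved stationarity of limit points for any sequence of matrices $B$ with eigenvalues bounded above and away from zero. Their analysis does not distinguish between choices of $B$, although in their experiments the Newton choice needs fewer outer iterations than the spectral one. Since each subproblem is expensive, one would like to know how few of them suffice when the quadratic model is well chosen.

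If the Hessian is positive definite, Newton's choice gives fast local convergence, also with conditional gradient inner solvers [7, 15, 23]. Positive definiteness can be weakened to suitable error bounds [16, 25]. These hypotheses already fail for $f(x)=x^4$, where Newton's method converges only linearly. Superlinear convergence at singular solutions of equations can be restored by extrapolation or deflation [11, 13, 14], but only in a neighborhood that depends on the instance. Tensor methods of high enough order also converge superlinearly [9], but their steps are problems of the same kind as (1).

To our knowledge, the global bounds for (1) that are polynomial in $n$ and allow singular solutions all grow at least linearly in $\log(1/\varepsilon)$. See [22] for general convex polynomials and [1] for $\ell_p$ regression. For semialgebraic $C$, the algorithm of Renegar [19] has a $\log\log(1/\varepsilon)$ dependence, but it is exponential in $n$. Bounds independent of the objective's coefficients are known for classes of separable quadratic problems [8, 24]. In higher degree, some dependence on $\varepsilon$ is unavoidable [12, 18].

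We show that polynomial dependence on $n$, doubly logarithmic dependence on $\varepsilon$, and independence of the data can be had together. Given $x_0\in C$ and $g_0\ge f(x_0)-f_*$, our method finds a feasible point with gap at most $\varepsilon\le g_0/4$ after

$$c\,n\log_2\log_2(g_0/\varepsilon)+(n+1)^{c}$$

inexact subproblems (2), where $c$ depends only on $p$. The work between subproblems is polynomial in $n$. A lower bound shows that the order in $\varepsilon$ is optimal.

The proof has two ingredients. First, at all scales outside $O(n)$ transition ranges, $f$ is close, around the solution and up to an affine function, to a weighted homogeneous polynomial. This is a uniform version of the local normal form of Schulz [21], and it rests on an inequality of Bruna, Nagel and Wainger [6]. Second, although the weights, axes and center of this polynomial are unknown, Euler's identity is *linear* in the vector field that encodes them. One least squares problem therefore locates the solution in all directions except those in which $f$ is nearly quadratic, and one Newton step handles those. This is a multivariate form of Schröder's correction for multiple roots [20].

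Section 2 describes the method and proves its complexity bound. Section 3 contains the lower bound and two applications, and Section 4 discusses the scope of the results. An auxiliary lemma is proved in the appendix.

## 2 The method and its convergence analysis

Fix $p\ge2$ and assume that $f$ is not affine. An *operation* is an exact arithmetic operation, a comparison, or a *rough root*, which returns a number in $[t^{1/j}/2,\,t^{1/j}]$ for given $t>0$ and $j\le p$.

We write $a\lesssim b$ if $a\le(n+1)^cb$ for some $c$ depending only on $p$, and $a\asymp b$ if also $b\lesssim a$. A positive number is *large* if it exceeds $(n+1)^c$ for a suitable such $c$, and *small* if its reciprocal is large.

For a polynomial $\psi$, let $\|\psi\|$ be the Euclidean norm of its coefficients, and let $[\psi]$ be the same norm after the terms of degree at most one are deleted. A polynomial of degree at most $p$ in at most $n$ variables has at most $(n+1)^p$ monomials, each involving at most $p$ variables. This gives three facts, which we use without comment.

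- $\|\psi\|\asymp\max_{\|z\|\le1}|\psi(z)|$.
- On a ball of radius $\lesssim1$ about the origin, $\psi$ and its derivatives are $\lesssim\|\psi\|$.
- An affine substitution changes $\|\psi\|$ and $[\psi]$ by factors $\asymp1$, provided that it and its inverse have coefficients $\lesssim1$.

Define
$$F_x(h):=f(x+h)-f(x)-\langle\nabla f(x),h\rangle=\sum_{j=2}^pF_x^{(j)}(h),$$
where $F_x^{(j)}$ is homogeneous of degree $j$. There is an integer $\gamma\ge1$, depending only on $p$, such that

$$F_x(h)\le\sum_{j=2}^p|F_x^{(j)}(h)|\le\gamma F_x(h)\tag{3}$$

(see [6]). Indeed, $\psi(t):=F_x(th)$ is convex, so $\psi(1)=\int_0^1(1-t)|\psi''(t)|\,dt$, and this integral is a norm on the span of $t^2,\dots,t^p$. Since $F_x(h)+F_{x+h}(-h)=\sum_jjF_x^{(j)}(h)$, it follows that

$$F_x(th)\le\gamma t^2F_x(h)\quad(|t|\le1),\qquad F_{x+h}(-h)\le p\gamma F_x(h).\tag{4}$$

By (3) and convexity, the zero set $\mathcal L$ of $F_x$ is a subspace. A finite convex function that is constant on a line is constant on all parallel lines. Hence $\mathcal L=\{h:\partial_hf\text{ is constant}\}$. Thus $\mathcal L$ does not depend on $x$, it can be found by linear algebra, and $F_x$ is a function on $\mathbb R^n/\mathcal L$. Put $r:=n-\dim\mathcal L$.

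If $f$ is strictly convex, then $\mathcal L=\{0\}$ and $f$ is coercive by (4). So (1) has a solution under our assumptions. We fix one and call it $x_*$.

We use the notion of inexactness of [10].

**Definition 1.** *A point $y\in C$ is a $\tau$–approximate solution of (2) if $\langle\nabla q(y),y-u\rangle\le\tau$ for all $u\in C$.*

By convexity, such a point satisfies $q(y)\le q(u)+\tau$ for all $u\in C$. Our quadratic models are built in coordinates adapted to the current gap. Let $\sigma:=1/(\gamma p2^{p+1})$ and $R:=2p\gamma^2$.

**Definition 2.** *A pair $(x,g)$ is* certified *if $x\in C$, $g>0$ and $f(x)-f_*\le g$. A* frame *for $(x,g)$ is a matrix $\Lambda\in\mathbb R^{r\times n}$ with kernel $\mathcal L$ such that the polynomial $\varphi$ defined by $F_x(h)=g\,\varphi(\Lambda h)$ satisfies*

$$\varphi(\pm\sigma e_i)\le1\quad(1\le i\le r),\qquad\|z\|_\infty\le\gamma\varphi(z)+p\quad(z\in\mathbb R^r).\tag{5}$$

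A frame can always be computed in $(n+1)^{O(p)}$ operations (Lemma 9 in the appendix).

**Remark 1.** Let $\Lambda$ be a frame for a certified pair, and put $z_*:=\Lambda(x_*-x)$. Then

$$\|\varphi\|\lesssim1,\qquad\|z\|^2\lesssim1+\varphi(z),\qquad\|z_*\|_\infty\le R.\tag{6}$$

The first bound holds because $0\le\varphi\le1$ on the convex hull of the points $\pm\sigma e_i$. The second follows from (4), because $\varphi(z)\ge1$ when $\|z\|_\infty=\gamma+p$. For the third, optimality of $x_*$ gives $F_{x_*}(x-x_*)\le g$. Hence $\varphi(z_*)\le p\gamma$ by (4), and (5) applies.

Given a strictly convex quadratic $m$ on $\mathbb R^r$, we consider (2) with

$$q(y):=\langle\nabla f(x),y-x\rangle+g\,m(\Lambda(y-x)).\tag{7}$$

This subproblem has an exact solution, since $C$ is compact or $\Lambda$ is invertible. With $\Delta:=\nabla\varphi-\nabla m$, we have

$$\nabla f(y)-\nabla q(y)=g\,\Lambda^T\Delta(\Lambda(y-x)).\tag{8}$$

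Finally, the seminorm $N(v):=[\partial_v\varphi]$ measures how far $\varphi$ is from being quadratic in the direction $v$. Let $J$ be the positive semidefinite matrix with $\langle Jv,v\rangle=N(v)^2$.

---

**Algorithm 1.** Given a certified pair $(x_0,g_0)$ and an integer $\beta\ge2$, set $\ell_0=0$ and write $\eta_\ell:=\beta^{-2^\ell}$.

**For** $k=0,1,2,\dots$ **do**

1. **(Gradient phase)** If $\ell_k\ge1$, go to Step 2. Otherwise set $(x,g)=(x_k,g_k)$ and repeat the following $4\beta^3$ times.

   Compute a frame for $(x,g)$. Replace $x$ by a $g/(4\beta^2)$–approximate solution for the model (7) with $m(z)=\beta\|z\|^2/2$, and replace $g$ by $(1-1/(4\beta^2))g$.

   Then set $(x_{k+1},g_{k+1},\ell_{k+1})=(x,g,1)$ and end the iteration.

2. **(Estimate of the center)** Set $\eta=\eta_{\ell_k}$ and $\delta=\eta^{2p}$, and compute a frame for $(x,g)=(x_k,g_k)$. Solve the linear least squares problem
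$$\min_{W\in\mathbb R^{r\times r},\,a\in\mathbb R^r}\ \big[\varphi(z)-\langle Wz+a,\nabla\varphi(z)\rangle\big]^2+\delta^2\big(\|W\|_F^2+\|a\|^2\big),\tag{9}$$
where $[\,\cdot\,]$ is applied to a polynomial in $z$. If $W$ is singular, go to Step 5. Otherwise set $\hat z=-W^{-1}a$.

3. **(Inexact Newton step)** Set $H=\nabla^2\varphi(\hat z)+J$ and
$$m(z)=\langle\nabla\varphi(\hat z),z-\hat z\rangle+\tfrac12\langle H(z-\hat z),z-\hat z\rangle.$$
Compute a $\delta g_k$–approximate solution $y$ for the model (7), and put $z=\Lambda(y-x_k)$.

4. **(Acceptance)** If
$$\delta+(\|z\|_\infty+R)\,\|\Delta(z)\|_1\le\eta,\tag{10}$$
set $(x_{k+1},g_{k+1},\ell_{k+1})=(y,\eta g_k,\ell_k+1)$ and end the iteration.

5. **(Rejection)** Set $(x_{k+1},g_{k+1},\ell_{k+1})=(x_k,g_k,\ell_k-1)$.

---

**Remark 2.** (i) We call $\ell_k$ the *level*. An iteration *fails* if it reaches Step 5 and *succeeds* otherwise. Since $(1-1/(4\beta^2))^{4\beta^3}\le e^{-\beta}\le\eta_0$, a success at any level $\ell\ge0$ multiplies $g_k$ by at most $\eta_\ell$.

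(ii) The matrix $H$ is always positive definite. If $\langle Hv,v\rangle=0$, then $\partial_v\varphi$ is affine with zero gradient at $\hat z$. It is therefore constant, and (6) forces $v=0$.

(iii) The method differs from that of [10] in four respects. The metric $g\Lambda^TH\Lambda$ has no uniform eigenvalue bounds, the model is expanded at an auxiliary point, the tolerance is tied to $g_k$ and the level, and (10) replaces the line search.

We first show that $g_k$ is always a valid bound on the gap.

**Proposition 1.** *If $\beta$ is large, every pair $(x,g)$ produced by Algorithm 1 is certified.*

*Proof.* Suppose that $(x,g)$ is certified. If $y$ is accepted in Step 4, then convexity, (8), (6) and (10) give
$$f(y)-f_*\le\langle\nabla q(y),y-x_*\rangle+g\langle\Delta(z),z-z_*\rangle\le\eta g.$$

Now let $y$ result from one step of the gradient phase, and put $z=\Lambda(y-x)$. Since $\varphi$ has no affine terms, there is $M\lesssim1$ with $\varphi(v)\le M\|v\|^2$ for $\|v\|\le1$. Take $\beta\ge\max\{2M+4,\,nR^2\}$.

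Suppose that $\|z\|>1$. The point $u=x+(y-x)/\|z\|$ is feasible, so
$$-g\le f(u)-f(x)\le\langle\nabla f(x),y-x\rangle/\|z\|+gM.$$
Then $q(y)\ge g\|z\|(\beta/2-M-1)>g$, which contradicts $q(y)\le q(x)+g/(4\beta^2)$, as $q(x)=0$.

Thus $\|z\|\le1$, and therefore $f(y)\le f(x)+q(y)$. Comparing $y$ with $x+t(x_*-x)$ for $t=\beta^{-2}$, we get
$$f(y)-f_*\le(1-t)(f(x)-f_*)+\tfrac12g\beta t^2nR^2+\tfrac14gt\le(1-t/4)\,g.\qquad\square$$

We next describe $f$ around $x_*$. Given integers $d_1,\dots,d_r\in\{2,\dots,p\}$, the *weight* of a monomial $w^\alpha$ is $\sum_i\alpha_i/d_i$. A polynomial *has weight* $\omega$ if all its monomials do. We write $D_tw:=(t^{1/d_i}w_i)_i$.

**Proposition 2.** *For every large $\lambda$ there is a set $\mathcal E_\lambda\subset(0,\infty)$ with the following properties.*

*(a) Every sequence $s_1,s_2,\dots$ in $\mathcal E_\lambda$ with $s_{i+1}\le s_i/\lambda^2$ has at most $pn$ terms.*

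*(b) Let $\Lambda$ be a frame for a certified pair $(x,g)$ with $g\notin\mathcal E_\lambda$. Then there are integers $d_i\in\{2,\dots,p\}$ and a matrix $T$ with $\|T\|,\|T^{-1}\|\lesssim1$ such that*

$$\varphi(z_*+Tw)=A(w)+P(w)+E(w),\qquad\|P\|\lesssim1,\qquad\|E\|\lesssim\lambda^{-1/p!},\tag{11}$$

*where $A$ is affine and $P$ has weight $1$. Moreover, for some $\rho$ with $1\le\rho\lesssim1$,*

$$P(w)\ge\|w\|^2/\rho^2\qquad\text{whenever }\|w\|\ge\rho.\tag{12}$$

*Proof.* Regard $F:=F_{x_*}$ as a function on the $r$-dimensional space $X=\mathbb R^n/\mathcal L$. For $s>0$, the set $S=\{F\le s\}$ is a convex body, and $-S\subseteq\gamma S$ by (4). Apply John's ellipsoid theorem to $S\cap(-S)$ and use (3). This gives a Euclidean norm $|\cdot|_s$ on $X$ such that

$$|h|_s\asymp\mu_s(h):=\max_{2\le j\le p}|F^{(j)}(h)/s|^{1/j}.\tag{13}$$

For $h\ne0$, put $\theta_s(h):=|h|_s/|h|_{\lambda s}$. Choose $K\lesssim1$ so that $\theta_s(h)$ is always within a factor $K$ of $\mu_s(h)/\mu_{\lambda s}(h)$. In particular, $\lambda^{1/p}/K\le\theta_s\le K\lambda^{1/2}$.

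*Proof of (a).* For $2\le d<p$, we claim that

$$\theta_s(h)>K\lambda^{1/(d+1)}\quad\Longrightarrow\quad\theta_{s'}(h)\ge\lambda^{1/d}/K\quad\text{for all }s'\le s/\lambda.\tag{14}$$

Let $j$ attain the maximum in $\mu_s(h)$. Then $\mu_s(h)/\mu_{\lambda s}(h)\le\lambda^{1/j}$, so the hypothesis gives $j\le d$. Decreasing $s$ favors the smaller indices in (13). Since $\lambda s'\le s$, some $j'\le d$ attains the maximum in $\mu_{\lambda s'}(h)$. Hence $\mu_{s'}(h)\ge\lambda^{1/d}\mu_{\lambda s'}(h)$, which proves (14).

Take a basis of $X$ that is orthogonal for both $|\cdot|_s$ and $|\cdot|_{\lambda s}$. Let $\nu_d^+(s)$ be the number of its vectors with $\theta_s>K\lambda^{1/(d+1)}$, and let $\nu_d^-(s)$ be the number with $\theta_s\ge\lambda^{1/d}/K$. Then

$$\nu_d^-(s)\le\nu_d^+(s)\le\nu_d^-(s')\qquad(s'\le s/\lambda).\tag{15}$$

The first inequality holds because $\lambda$ is large. For the second, apply (14) on the span of the vectors counted by $\nu_d^+(s)$ and use the Courant–Fischer theorem.

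By (15), we have $\nu_d^-(s)\le\nu_d^+(s/\lambda)$ for all $d$. Define $\mathcal E_\lambda$ as the set of $s$ for which this inequality is strict for some $d$. Along a sequence as in (a),
$$\sum_d\nu_d^-(s_i)<\sum_d\nu_d^+(s_i/\lambda)\le\sum_d\nu_d^-(s_{i+1}).$$
These sums are integers between $0$ and $(p-2)r$, so (a) follows.

*Proof of (b).* For $2\le d<p$, let $U_d$ be spanned by the vectors counted by $\nu_d^-(g)$. Let $U'_{d+1}$ be spanned by the vectors of the basis for $s=g/\lambda$ that are *not* counted by $\nu_d^+(g/\lambda)$. Put $U_p=U_2'=X$.

The spaces $U_d$ increase with $d$ and the spaces $U_d'$ decrease. Since $g\notin\mathcal E_\lambda$, we have $\dim U_d+\dim U'_{d+1}=r$. By construction,

$$|h|_{\lambda g}\lesssim\lambda^{-1/d}|h|_g\quad(h\in U_d),\qquad|h|_{g/\lambda}\lesssim\lambda^{1/d}|h|_g\quad(h\in U'_d).\tag{16}$$

Let $h\in U_d$ and $h'\in U'_{d+1}$ be unit vectors for $|\cdot|_g$. By (13) and (16),
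$$|F^{(j)}(h)|/g\lesssim\lambda^{1-j/d}\le\lambda^{-1/p}\quad(j>d),$$
$$|F^{(j)}(h')|/g\lesssim\lambda^{j/(d+1)-1}\le\lambda^{-1/p}\quad(j\le d).$$
On the unit ball of $|\cdot|_g$, each $F^{(j)}/g$ is $\lesssim1$ in absolute value, and so has Lipschitz constant $\lesssim1$. Therefore
$$1\lesssim\max_j|F^{(j)}(h)|/g\lesssim\lambda^{-1/p}+|h-h'|_g.$$
As $\lambda$ is large, $|h-h'|_g\gtrsim1$. Thus $X=U_d\oplus U'_{d+1}$, and the projection $\Pi_d$ onto $U_d$ along $U'_{d+1}$ has norm $\lesssim1$.

Put $\Pi_1=0$ and $\Pi_p=I$. The map $\Pi_d-\Pi_{d-1}=(I-\Pi_{d-1})-(I-\Pi_d)$ takes values in $V_d:=U_d\cap U'_d$. Also, $V_2+\dots+V_d\subseteq U_d$ meets $V_{d+1}$ trivially. Hence $X=V_2\oplus\dots\oplus V_p$, with projections of norm $\lesssim1$.

Now let $\Phi(z):=\varphi(z_*+z)-\varphi(z_*)-\langle\nabla\varphi(z_*),z\rangle$, so that $F(h)=g\,\Phi(\Lambda h)$. By (6), $\|\Phi\|\lesssim1$ and $\|z\|^2\lesssim1+\Phi(z)$. It follows that $\|\Lambda h\|\asymp|h|_g$.

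Join $|\cdot|_g$-orthonormal bases of the spaces $V_d$ into a basis $h_1,\dots,h_r$. Set $d_i=d$ for $h_i\in V_d$, and let $T$ have columns $\Lambda h_i$. Then $\|T\|,\|T^{-1}\|\lesssim1$. For $\|w\|\le1$, (16) and (13) give
$$0\le\Phi(TD_\lambda w)\lesssim\lambda,\qquad0\le\Phi(TD_{1/\lambda}w)\lesssim1/\lambda.$$
So a monomial of weight $\omega$ in $\Phi(Tw)$ has a coefficient of size $\lesssim\lambda^{-|\omega-1|}$. All weights are multiples of $1/p!$. Taking for $P$ the part of weight $1$, we obtain (11).

Finally, choose $1\le\rho\lesssim1$ with $\Phi(Tw)\ge2$ on the sphere $\|w\|=\rho$. As $\lambda$ is large, $P\ge1$ there. Any $w$ outside this sphere equals $D_t\bar w$ with $\|\bar w\|=\rho$ and $t\ge1$. Then $P(w)\ge t\ge\|w\|^2/\rho^2$. $\square$

The next result shows that Step 2, which makes no use of $C$, finds $z_*$ up to the directions in which $\varphi$ is nearly quadratic.

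**Proposition 3.** *Let $\delta$ be small and put $\lambda=\delta^{-p!}$. Let $\Lambda$ be a frame for a certified pair $(x,g)$ with $g\notin\mathcal E_\lambda$. Then the solution of (9) has $W$ nonsingular, and $\hat z=-W^{-1}a$ satisfies*

$$\|\hat z\|\lesssim1,\qquad N(\hat z-z_*)\lesssim\delta^{1/p}.\tag{17}$$

*Proof.* We use the coordinates $w$ of Proposition 2, in which $\|E\|\lesssim\delta$. For an affine vector field $\xi$, write $\xi\psi:=\langle\xi,\nabla\psi\rangle$, and let $\|\xi\|$ be the norm of its coefficients. Such a field maps affine functions to affine functions.

The field $\xi^*(w)=(w_i/d_i)_i$ satisfies Euler's identity $\xi^*P=P$. So the optimal value of (9) is $\lesssim\delta^2$. Let $\xi(w):=T^{-1}(W(z_*+Tw)+a)$ be the optimal field in the new coordinates. Then

$$\|\xi\|\lesssim1,\qquad[P-\xi P]\lesssim\delta.\tag{18}$$

Assign the *order* $1/d_i-1/d_j$ to the field $w_je_i$, and the order $1/d_i$ to the constant field $e_i$. Split $\xi=\sum_\omega\xi_\omega$ by order. There are at most $p^2$ orders, and all are at most $1/2$. Two components are special:

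- $\xi_0(w)=W_0w$, where $W_0$ is block diagonal with one block for each value of $d_i$;
- $\xi_{1/2}$ is a constant vector $a_0$ in $V:=\operatorname{span}\{e_i:d_i=2\}$.

The polynomial $\xi_\omega P$ has weight $1-\omega$, so different orders contribute different monomials. Affine monomials have weight at most $1/2$, so they do not occur when $\omega<1/2$. Thus (18) gives

$$\|P-\xi_0P\|\lesssim\delta,\qquad\|\xi_\omega P\|\lesssim\delta\quad(\omega\ne0,\tfrac12).\tag{19}$$

We claim that every field $\zeta$ of a single order $\omega\ne0$ satisfies

$$\|\zeta\|\lesssim\|\zeta P\|.\tag{20}$$

To see this, assume $\|\zeta\|=1$. Applying $\zeta$ shifts weights by $-\omega$, and affine monomials have at most $p$ distinct weights. So $p$ applications of $\zeta$ annihilate every affine function. Consequently, the solutions of $\dot w=\zeta(w)$ are polynomial curves of degree less than $p$.

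Choose a solution with $\|w(0)\|\le1$ and $\|\dot w(0)\|\gtrsim1$. It satisfies $\|w(t)\|\lesssim(1+t)^p$ for $t\ge0$. Equivalence of norms on univariate polynomials also gives $\max_{0\le t\le\bar t}\|w(t)\|\gtrsim\bar t$ for every $\bar t>0$. By (12), there is then a time $t\lesssim1$ such that
$$1\le P(w(t))-P(w(0))=\int_0^t(\zeta P)(w(s))\,ds\lesssim\|\zeta P\|.$$
This proves (20).

By (19) and (20), $\xi$ differs from the field $W_0w+a_0$ by a field of norm $\lesssim\delta$. On the sphere $\|w\|=\rho$, (12) and (19) give $1\le P(w)\lesssim\|W_0w\|+\delta$. Hence $\|W_0^{-1}\|\lesssim1$. It follows that $W$ is nonsingular and that the zero $\hat w=T^{-1}(\hat z-z_*)$ of $\xi$ satisfies

$$\|\hat w-v\|\lesssim\delta,\qquad\text{where }v:=-W_0^{-1}a_0\in V,\quad\|v\|\lesssim1.\tag{21}$$

In particular, $\|\hat z\|\lesssim1$.

It remains to bound $N(Tv)$. Write $w=(w',w'')$, where $w'$ collects the coordinates with $d_i=2$. Since $P$ has weight $1$,
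$$P(w)=P_2(w')+\sum_iw_i'\,Q_i(w'')+P_0(w''),$$
where $P_2$ is a quadratic form and each $Q_i$ has weight $1/2$. The variables $w''$ have weights below $1/2$, so $Q_i$ has no affine terms.

The function $P+E$ is convex. Consider its Hessian with respect to $w''$ at the points $(\pm te_i,w'')$, where $t=\delta^{-1/p}$ and $\|w''\|\le1$. It equals $\pm t\nabla^2Q_i(w'')$ plus a matrix of norm $\lesssim1+\delta t^p=2$. It is positive semidefinite for both signs, so $\|\nabla^2Q_i(w'')\|\lesssim1/t$. Therefore $\|Q_i\|\lesssim\delta^{1/p}$, and
$$N(Tv)\lesssim[\partial_vP]+[\partial_vE]\lesssim\delta^{1/p}.$$
Together with (21) and $N(\cdot)\lesssim\|\cdot\|$, this proves (17). $\square$

**Proposition 4.** *Let $\beta$ be large. If iteration $k$ fails at level $\ell$, then $g_k\in\mathcal E_\lambda$ for $\lambda=\eta_\ell^{-2p\cdot p!}$.*

*Proof.* Suppose that $g=g_k\notin\mathcal E_\lambda$. Since $\delta\le1/\beta$ is small, Propositions 1 and 3 show that Step 3 is reached and that (17) holds. We verify (10).

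Let $\|u\|\lesssim1$, and put $v=u-\hat z$ and $\psi=\partial_v\varphi$. Then
$$\Delta(u)=\int_0^1\big(\nabla\psi(\hat z+tv)-\nabla\psi(\hat z)\big)\,dt-Jv.$$
The integrand does not depend on the affine part of $\psi$, and $\|Jv\|\le\|J\|^{1/2}N(v)$. Hence, by (17),

$$\|\Delta(u)\|\lesssim N(u-\hat z)\lesssim\|u-z_*\|+\delta^{1/p}.\tag{22}$$

Next, let $v$ be a unit vector. By (6), there is $0<t\lesssim1$ with $\varphi(\hat z+tv)+\varphi(\hat z-tv)-2\varphi(\hat z)\ge1$. On $[-t,t]$, the second derivative of $s\mapsto\varphi(\hat z+sv)$ is $\lesssim\langle\nabla^2\varphi(\hat z)v,v\rangle+N(v)$. This sum is therefore $\gtrsim1$, which gives

$$\langle Hv,v\rangle\gtrsim1.\tag{23}$$

We have $\langle\nabla q(y),y-x_*\rangle\le\delta g$ and $\langle\nabla f(x_*),y-x_*\rangle\ge0$. Subtracting and using (8) at $x_*$, we obtain
$$\langle H(z-z_*),z-z_*\rangle\le\delta+\langle\Delta(z_*),z-z_*\rangle.$$
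By (22) and (23), $\|z-z_*\|\lesssim\delta^{1/p}$. A second use of (22) gives $\|\Delta(z)\|\lesssim\delta^{1/p}=\eta^2$.

So the left side of (10) is $\lesssim\eta^2$. None of the implied constants depends on $\beta$, and $\eta\le1/\beta$. Hence (10) holds when $\beta$ is large. $\square$

We can now bound the complexity of the method. For $0<\varepsilon\le g_0/4$, put
$$L_\varepsilon:=\lceil\log_2\log_2(g_0/\varepsilon)\rceil.$$

**Theorem 5.** *For every $p\ge2$ there is an integer $c$ with the following property. Let $f$ be a convex, non-affine polynomial of degree at most $p$, and let $C\subseteq\mathbb R^n$ be nonempty, closed and convex. Assume that $C$ is compact or $f$ is strictly convex. Run Algorithm 1 from a certified pair $(x_0,g_0)$ with $\beta=(n+1)^c$. Then, for every $0<\varepsilon\le g_0/4$, it produces $x_k\in C$ with $f(x_k)-f_*\le g_k\le\varepsilon$ after at most*

$$(2\kappa n+1)L_\varepsilon+4\beta^3(\kappa n+1),\qquad\kappa:=8p^2\,p!,$$

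*approximate solutions of subproblems (2). Each subproblem requires $(n+1)^{O(p)}$ additional operations.*

*Proof.* Choose $c$ so that Propositions 1 and 4 apply. Fix a level $\ell\ge1$ and let $\lambda=\eta_\ell^{-2p\cdot p!}$, so that $\lambda^{-2}=\eta_{\ell-1}^{8p\cdot p!}$.

Between two failures at level $\ell$ there is a success at level $\ell-1$, which multiplies $g_k$ by at most $\eta_{\ell-1}$. List the values of $g_k$ at the failures at level $\ell$. Starting with the first, keep one value in every $8p\cdot p!$. By Proposition 4, the result is a sequence as in Proposition 2(a). Hence there are at most $\kappa n$ failures at level $\ell$ in the entire run.

Consider the iterations performed until $g_k\le\varepsilon$ first holds. A success at level $L_\varepsilon$ achieves this, so all their levels are at most $L_\varepsilon$. Level $0$ never fails, so there are at most $\kappa nL_\varepsilon$ failures. The number of successes exceeds the number of failures by the final level, which is at most $L_\varepsilon+1$.

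The first iteration has level $0$. Thus at most $(2\kappa n+1)L_\varepsilon$ iterations have positive level, and each uses at most one subproblem. Every later gradient phase follows a failure at level $1$, so there are at most $\kappa n+1$ gradient phases. This gives the stated count, and Proposition 1 gives $f(x_k)-f_*\le g_k$.

The remaining work consists of computing a frame, expanding $\varphi$, forming $J$, and solving (9), which has $r^2+r$ unknowns. Each new $\eta_\ell$ costs one squaring. $\square$

## 3 Optimality and applications

Section 3.1 shows that the dependence on $\varepsilon$ in Theorem 5 has the optimal order. Section 3.2 treats unconstrained problems, and Section 3.3 treats objectives that are not polynomials.

### 3.1 A lower bound

Consider a deterministic method that knows $f$ and has unlimited computing power. It accesses $C$ only through an oracle that returns an exact minimizer over $C$ of any given convex quadratic.

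**Theorem 6.** *Let $f(u,t)=t+u^4/4$ on $\mathbb R^2$ and $x_0=(0,1)$. Suppose that, after $k$ oracle calls, such a method returns a point of $C$ with gap at most $\varepsilon\le1/2$, for every compact convex $C\ni x_0$ with $f(x_0)-f_*\le2$. Then $k\ge\frac13\log_2\log_2(1/\varepsilon)-O(1)$.*

*Proof.* For $v=(\bar u,\bar t)$, let $\pi_v(u):=\bar t-\bar u^3(u-\bar u)+(u-\bar u)^2$. We construct smooth convex functions $h_k$, sets $C_k=\{(u,t):h_k(u)\le t\le2\}$, and nested open discs $\mathcal D_k$ with centers $v_k=(u_k,t_k)$ and radii $\rho_k$. They will have two properties:

- $h_k(u)=\pi_{v_k}(u)$ for $|u-u_k|\le\rho_k$, so that $v_k$ minimizes $f$ over $C_k$;
- the first $k$ answers of the oracle are correct for $C_k$ and lie outside $\mathcal D_k$.

Start with $h_0(u)=u^2$, $v_0=0$ and $\rho_0=1$.

Fix a smooth function $\chi$ that equals $1$ on $[-1/8,1/8]$ and vanishes outside $[-1/5,1/5]$. Let $c_0\le1/20$ be a sufficiently small positive constant. For $\|v-v_k\|\le c_0\rho_k^2$, define
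$$h^v(u):=h_k(u)+\chi\big((u-u_k)/\rho_k\big)\,\big(\pi_v(u)-\pi_{v_k}(u)\big).$$
The difference $\pi_v-\pi_{v_k}$ is affine with coefficients $O(c_0\rho_k^2)$. So the added term has second derivative $O(c_0)$, and $h^v$ is convex. The corresponding set $C^v$ differs from $C_k$ only within distance $\rho_k/2$ of $v_k$. Optimality in a convex problem is a local property, so the first $k$ answers remain correct for $C^v$.

Let $q$ be the next query, which we may assume is nonconstant. Scale it so that the polynomial $G:=\partial_uq-u^3\partial_tq$ has $\|G\|=1$. Its two terms involve different monomials, so this is possible, and the coefficients of $\nabla q$ are then at most $1$. As $\deg G\le4$, some $v_{k+1}$ within distance $c_0\rho_k^2$ of $v_k$ satisfies $|G(v_{k+1})|\ge c_1\rho_k^8$, with $c_1>0$ absolute.

Set $h_{k+1}=h^{v_{k+1}}$ and $\rho_{k+1}=c_2\rho_k^8$, with $c_2\le1/20$. On $\mathcal D_{k+1}$, the function $\partial_uq+h_{k+1}'(u)\,\partial_tq$ differs from $G(v_{k+1})$ by $O(\rho_{k+1})$. For a sufficiently small absolute $c_2$, it has no zero there. It would vanish at any minimizer of $q$ over $C_{k+1}$ lying in $\mathcal D_{k+1}$. So the oracle can answer with any minimizer over $C_{k+1}$, and the induction continues.

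All these sets contain $x_0$ and have $f_*\ge-1$. After $k$ calls, the method cannot distinguish $C_k$ from $C^v$ with $v=v_k-(0,c_0\rho_k^2)$. Its output lies in $C_k$, so its gap for $C^v$ is at least $f(v_k)-f(v)=c_0\rho_k^2$. Since $\rho_k\ge c_2^{8^k}$, the claim follows. $\square$

### 3.2 Unconstrained problems

For $C=\mathbb R^n$, each subproblem is a linear system, and Theorem 5 bounds the total work. Since doubly exponential accuracy is reached in polynomially many operations, exact questions about $f_*$ can also be decided.

**Corollary 7.** *Fix $p$, and let $f$ be a convex polynomial of degree at most $p$ on $C=\mathbb R^n$.*

*(a) If $f$ is strictly convex and a certified pair $(x_0,g_0)$ is given, a point with gap at most $\varepsilon\le g_0/4$ is found in $(n+1)^{O(1)}L_\varepsilon$ operations.*

*(b) If $f$ has integer coefficients of at most $b$ bits, the sign of $\inf f$ can be determined with $(n+b)^{O(1)}$ unit-cost arithmetic operations and comparisons on rational numbers.*

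*Proof.* Part (a) follows from Theorem 5.

For (b), compute $\mathcal L$. If $\partial_hf\ne0$ for some $h\in\mathcal L$, the infimum is $-\infty$. Otherwise, restrict $f$ to a coordinate subspace complementary to $\mathcal L$. This preserves the infimum, and the restriction is constant or strictly convex. Only the second case needs an argument.

Apply quantifier elimination [4, Chapter 14] to $\{t:\exists x,\ f(x)\le t\}$. It shows that $f_*$ is a root of a nonzero integer polynomial whose coefficients have $b\,p^{O(n)}$ bits. By Cauchy's root bound, $O(n+\log b)$ squarings produce a number $\Omega\ge2$ such that $f_*=0$ or $1/\Omega\le|f_*|\le\Omega$.

Apply (a) with $x_0=0$, $g_0=|f(0)|+\Omega$ and $\varepsilon=1/(3\Omega)$, and let $x$ be the output. Then $f_*$ is negative, zero or positive according as $f(x)<0$, $0\le f(x)\le\varepsilon$ or $f(x)>\varepsilon$.

It remains to remove the rough roots. Let each return the largest power of two not exceeding the exact root. After $k$ operations, all numbers have $2^{O(k)}b$ bits. So this power is found with $O(k+\log b)$ arithmetic operations and comparisons, by repeated squaring and binary search. $\square$

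Allender et al. [2] proved that unit-cost polynomial time over the reals, with binary inputs and no irrational constants, equals $\mathrm P^{\mathrm{PosSLP}}$ and lies in the counting hierarchy. So the problem in (b), with convexity as a promise, is solvable in this class.

### 3.3 Smooth convex objectives

Combining Theorem 5 with the tensor method of [17, 9] gives a local result for smooth convex functions with a Hölderian error bound. Any exponent is allowed, provided that enough derivatives are available.

**Corollary 8.** *Let $\nu\ge3$ be odd, let $f:\mathbb R^n\to\mathbb R$ be convex with an $M$-Lipschitz $\nu$-th derivative ($M>0$), and let $C$ be closed and convex. Let $(x_0,g_0)$ be certified. Assume that the solution set $X_*$ is nonempty and that*
$$\operatorname{dist}(x,X_*)\le A\,(f(x)-f_*)^\theta\qquad\text{for all }x\in C\text{ with }f(x)-f_*\le g_0.$$
*Assume also that $M$, $A$ and $\theta$ are known, that $\alpha:=\theta(\nu+1)-1>0$, and that $Kg_0^\alpha\le1/2$ for $K:=2MA^{\nu+1}/\nu!$. Then, using derivatives up to order $\nu$, gap $\varepsilon\le g_0/4$ is reached with $O(nL_\varepsilon^2+n^{O(1)}L_\varepsilon)$ inexact subproblems (2). The constants depend only on $\nu$ and $\alpha$.*

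*Proof.* Let $(x,g)$ be certified with $\varepsilon<g\le g_0$. Let $\mathcal T(y)$ be the Taylor polynomial of order $\nu$ at $x$, plus $\nu M\|y-x\|^{\nu+1}/(\nu+1)!$. This polynomial is convex [17, Theorem 1]. It is strictly convex because its leading form is positive definite. Taylor's formula gives
$$f(y)\le\mathcal T(y)\le f(y)+M\|y-x\|^{\nu+1}/\nu!.$$
Hence $f_*\le\min_C\mathcal T\le f_*+Kg^{1+\alpha}/2$, and $(x,g)$ is certified for $\mathcal T$.

Put $g^+=\max\{Kg^{1+\alpha},\varepsilon\}$ and run Algorithm 1 on $\mathcal T$ to accuracy $g^+/2$. This takes $O(nL_\varepsilon+n^{O(1)})$ subproblems and gives a point $y$ such that $(y,g^+)$ is certified for $f$. Until $\varepsilon$ is reached, each round raises $Kg^\alpha\le1/2$ to the power $1+\alpha$. So $O(L_\varepsilon)$ rounds suffice. $\square$

## 4 Final remark

For convex polynomials of fixed degree, with $C$ compact or $f$ strictly convex, a singular solution does not prevent a variable metric method from converging doubly exponentially. The rate is global and uniform over all instances, and no deterministic method using these subproblems has a better order in $\varepsilon$.

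The results have three limitations. They count subproblems and not the conditional gradient iterations spent inside them, whose tolerances also decrease doubly exponentially. They assume exact real arithmetic and give no bound on bit complexity. Their constants grow quickly with $p$, and the method has not been tested numerically. It remains open whether the factor $n$ in front of $\log\log(g_0/\varepsilon)$ is necessary.

## A Auxiliary lemma

The following construction adapts the barycentric spanner algorithm of Awerbuch and Kleinberg [3] to gradients of $F_x$.

**Lemma 9.** *For every $x\in\mathbb R^n$ and $g>0$, a frame for $(x,g)$ can be computed in $(n+1)^{O(p)}$ operations.*

*Proof.* After passing to $\mathbb R^n/\mathcal L$, we may assume that $\mathcal L=\{0\}$ and $r=n$. Put $F=F_x/g$. Call a vector $b$ *admissible* if $\langle b,h\rangle\le F(h)+p$ for all $h$.

Let $v\ne0$. For each $j$ with $F^{(j)}(v)\ne0$, take a rough $j$-th root of $1/(p|F^{(j)}(v)|)$, and let $t(v)$ be the smallest of these numbers. Put $u=t(v)v$ and $b(v)=\nabla F(u)$. Then
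$$\frac1{p2^p}\le\sum_j|F^{(j)}(u)|\le1.$$
By (3) and convexity,

$$F(\pm u)\le1,\qquad2\sigma\le F(u)\le\langle b(v),u\rangle\le p.\tag{24}$$

The gradient inequality at $u$ now shows that $b(v)$ is admissible.

For an invertible matrix $\Lambda$, let $v_i$ be the $i$-th column of $\Lambda^{-1}$. An *exchange at $i$* replaces the $i$-th row of $\Lambda$ by $b(v_i)^T$. It multiplies the determinant by $\langle b(v_i),v_i\rangle\ge2\sigma/t(v_i)>0$.

Start with $\Lambda=I$ and make exchanges at $i=1,\dots,r$ in turn. Let $U$ be the matrix whose $i$-th column is the vector $u$ used at step $i$. That vector is annihilated by the rows inserted before step $i$. So $\Lambda U$ is triangular at the end, and (24) gives $|\det(\Lambda U)|\ge(2\sigma)^r$.

If $\Lambda'$ is any matrix with admissible rows, the entries of $\Lambda'U$ are at most $p+1$ in absolute value. Hence

$$|\det\Lambda'|\le r!\,\big((p+1)/(2\sigma)\big)^r\,|\det\Lambda|.\tag{25}$$

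Now make an exchange at any $i$ with $t(v_i)<\sigma$, for as long as such an index exists. Each exchange keeps all rows admissible and at least doubles $|\det\Lambda|$. By (25), the process stops after $O(r\log(r+1))$ exchanges.

At termination, $t(v_i)\ge\sigma$ for all $i$. So $\varphi(\pm\sigma e_i)=F(\pm\sigma v_i)\le1$, by (24) and convexity. Admissibility of the rows gives $z_i\le\varphi(z)+p$ and, by (4), $-z_i\le\varphi(-z)+p\le\gamma\varphi(z)+p$. Thus (5) holds. $\square$
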